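# The Price of Ignoring the Diffusion Structure in Path Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Fan and Liu (2026) argue that a plug-in classifier for diffusion paths outperforms a feedforward network trained on whole trajectories. Their theoretical evidence is a comparison of two upper bounds. We prove a separation and determine its exact order for *orthogonally invariant* learners. This class contains fully connected networks of any size trained by stochastic gradient descent from Gaussian initialization, as well as radial kernel methods, nearest neighbours and functional principal component classifiers. For each fixed nondegenerate model with additive noise, every such learner has excess risk at least $cN^{-1/2}$ from $N$ finely sampled paths, even if it is designed with knowledge of the drifts. When the drifts have distinct curls, the bound holds at every sampling frequency and survives the addition of any fixed number of hand-picked linear features. For smooth separated drifts, we construct an invariant learner with rate $N^{-1/2+\varepsilon}$. If these drifts are also periodic, we show that the neural plug-in classifier attains $N^{-1+\varepsilon}$. Ignoring the diffusion structure therefore squares the sample complexity, but causes no curse of dimensionality in the number of observation times.

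## 1 Introduction

This paper measures the accuracy that is lost when diffusion paths are classified as unstructured vectors. Let $X=(X_t)_{t\in[0,1]}$ be the $\mathbb R^d$-valued solution of
$$
dX_t=b_Y(X_t)\,dt+dB_t. \tag{1}
$$
The label $Y$ takes values in $\mathcal Y=\{1,\dots,K\}$, $K\ge2$, with known probabilities $\mathfrak p_k>0$. The label, the initial value $X_0$ and the Brownian motion $B$ are independent. A path is recorded as the vector
$$
\bar X=(X_{t_0},\dots,X_{t_M})\in\mathbb R^{(M+1)d},\qquad t_m=m\Delta,\quad \Delta=1/M.
$$
The training set $\mathcal D_N$ consists of $N$ independent copies of $(\bar X,Y)$. A possibly randomized classifier $g$ is assessed by its excess risk
$$
\mathcal E(g)=\mathbb P(g\ne Y)-\mathbb P(g^*(X)\ne Y),
$$
where $g^*$ is the Bayes classifier based on the continuous path.

### 1.1 Literature Review and Motivation

Classification by the drift was studied in dimension one by Cadre (2013), Denis et al. (2020, 2024) and Denis and Ella-Mintsa (2025). Rates faster than $N^{-1/2}$, in the sense of Audibert and Tsybakov (2007), appear in the last of these papers. They also appear in Gadat et al. (2020) for white noise, in Ella-Mintsa (2026) for scalar diffusions, and in Meng and Reiß (2026) for Ornstein–Uhlenbeck paths.

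Zhao, Fan and Liu (2026) treat any dimension, using the neural drift estimators of Zhao, Liu and Hoffmann (2025). For smooth drifts, their plug-in bound is $N^{-1/2+\varepsilon}$. For a feedforward network applied to $\bar X$, they derive from Bos and Schmidt-Hieber (2022) a bound whose exponent is of order $1/(Md)$. This leaves open whether trajectory-based learning is actually slower, and by how much.

A lower bound must say what it means to ignore the structure, since the plug-in rule is itself a function of $\bar X$. We use the criterion of Ng (2004): the learner behaves identically in all orthonormal coordinate systems. Lower bounds obtained by moving a problem along its group orbit are due to Ng (2004), Li et al. (2021) and Abbe and Boix-Adserà (2022), and we borrow that reduction.

Those bounds are driven by the ambient dimension, with symmetric or worst-case input laws. Here the input law is prescribed by (1) and is far from isotropic. Its effective rank stays bounded as $M\to\infty$, and the sample reveals much of the lost coordinate system. The question is how much it reveals. Within path classification, the closest lower bound for a restricted method is that of Gadat et al. (2020) for nearest neighbours.

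### 1.2 Contribution and Organization of this Paper

1. Theorem 2.5 gives the lower bound $cN^{-1/2}$ for all invariant learners. It holds for each individual model, in any dimension and with any number of classes.
2. Theorem 2.7 constructs an invariant learner that attains this exponent, with only logarithmic deterioration as $M$ grows.
3. Theorem 2.8 shows that, for separated periodic drifts, the plug-in classifier has excess risk nearly of the order of the *squared* drift error. Corollary 2.9 deduces the gap between the exponents $1/2$ and $1$.

The exponent has a simple explanation. Reversing the $j$-th principal direction of Brownian motion changes the law of a labelled path by $O(j^{-2})$ in relative entropy. An invariant learner therefore cannot orient the directions $j\gg\sqrt N$. Through the endpoint or the Lévy area, these directions contribute variance $\sum_{j>\sqrt N}j^{-2}\asymp N^{-1/2}$ to the Bayes scores. The proofs show that this error is present on the decision boundary, and that the remaining directions can be learned at the same cost.

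Section 2 states the results, Section 3 gives examples and Section 4 discusses limitations. The proofs are in Appendix A.

### 1.3 Notation

For grid vectors, set $\langle x,y\rangle_M=\Delta\sum_{m=0}^Mx_m\cdot y_m$. We identify grid vectors with their linear interpolations. Let $H$ be the Cameron–Martin space of paths $v$ with $v(0)=0$ and $\|v\|_H=\|\dot v\|_{L^2}<\infty$. We also use the weaker norm
$$
\|v\|_*^2=|v(1)|^2+\|v\|_{L^2}^2 .
$$
The law of $X_0+W$, with $W$ an independent Brownian motion, is denoted by $\gamma$. The Wiener integral is $W(v)=\int\dot v\cdot dW$.

The constants $c,C>0$ may change from line to line. They may depend on the model, on $\varepsilon$ and on moment orders, but never on $N$ or $M$.

## 2 Construction and Convergence Analysis of Invariant Classifiers

The first assumption is in force throughout. The other two are used only for upper bounds.

**Assumption 2.1.** Each $b_k$ is $C^3$ with bounded derivatives of orders $1,2,3$, and $\mathbb E\exp(c|X_0|^2)<\infty$ for some $c>0$.

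**Assumption 2.2.** $X_0=0$ and the drifts are bounded.

**Assumption 2.3.** $\inf_x|b_k(x)-b_l(x)|>0$ whenever $k\ne l$.

### 2.1 Bayes classifier

For a vector field $f$, put
$$
F_f(X)=\int_0^1f(X_t)\cdot dX_t-\frac12\int_0^1|f(X_t)|^2dt.
$$
Write $F_k=F_{b_k}$ and $S_k=F_k+\log\mathfrak p_k$. By Girsanov's theorem, class $k$ has density $e^{F_k}$ with respect to $\gamma$. The posterior probabilities are thus $\pi_k^*=e^{S_k}/\sum_le^{S_l}$, as in Zhao, Fan and Liu (2026, Proposition 2.4). We take $g^*$ to be the smallest maximizer of $S_k$.

Let $\omega_k=(\partial_ib_k^j-\partial_jb_k^i)_{i,j}$ be the curl of $b_k$. The lower bound needs one of two nondegeneracy conditions.

* **(E)** There is a connected open set $O$, at every point of which the drifts are pairwise distinct, such that on $\{X_1\in O\}$ the label $g^*(X)$ is not almost surely a function of $X_0$.
* **(C)** There is a point at which the curls $\omega_1,\dots,\omega_K$ are pairwise distinct.

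Some condition is necessary, because a constant Bayes rule needs no learning. Condition (E) holds, for example, when the priors are equal and no two drifts agree at any point. Indeed, two probability densities cannot be ordered unless they coincide.

### 2.2 Construction of the invariant classifier

After averaging over its internal randomness, a learner assigns a probability distribution $\hat g(x;\mathcal D_N)$ on $\mathcal Y$ to each test vector $x$.

**Definition 2.4.** Let $\mathcal V$ be a subspace of $\mathbb R^{(M+1)d}$. A learner is *$\mathcal V$-invariant* if
$$
\hat g(Ux;U\mathcal D_N)=\hat g(x;\mathcal D_N)
$$
for every orthogonal matrix $U$ that fixes $\mathcal V$ pointwise. Here $U$ acts on the training vectors and leaves their labels unchanged. The learner is *invariant* if this holds with $\mathcal V=\{0\}$.

Any procedure that uses only inner products and labels is invariant. So is any network whose input enters through a dense layer with i.i.d. centred Gaussian initial weights, when it is trained by stochastic gradient descent. Momentum, weight decay and tuning by validation are allowed. To see this, replace the first weight matrix $W_0$ by $W_0U^\top$ at every iteration. Supplying additional linear features gives a $\mathcal V$-invariant learner, with $\mathcal V$ their span.

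Our invariant classifier has three steps. Set
$$
\mathsf L=\log(NM),\qquad J=\big\lfloor c_0\min(M,\sqrt N\,\mathsf L^{-3/2})\big\rfloor,
$$
where $c_0$ is a small constant.

**Step 1: Principal components.** From half of the sample, compute the leading eigenpairs $(\hat\lambda_i,\hat e_i)_{i\le J}$ of the empirical second-moment operator for $\langle\cdot,\cdot\rangle_M$. Obtain them from the Gram matrix by a fixed rule. Represent a path by its scores $z_i=\hat\lambda_i^{-1/2}\langle\bar X,\hat e_i\rangle_M$.

**Step 2: Candidate reconstructions.** For an injective linear map $T:\mathbb R^J\to H$, let $\Gamma_T=T^*T$ and let $\Pi_T$ be the orthogonal projection onto its range. With an independent Brownian motion $\tilde W$ for each path, set
$$
X^T=T\Gamma_T^{-1}z+(\mathrm{Id}-\Pi_T)\tilde W. \tag{2}
$$
The map $T$ ranges over a deterministic finite set $\mathcal T_0$, constructed in Appendix A.4, with $\log|\mathcal T_0|\le CJ\mathsf L$.

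**Step 3: Selection.** Let $\mathcal F$ be a finite set of uniformly bounded vector fields. The candidate class probabilities are proportional to $\mathfrak p_k\exp F_{f_k}(X^T)$, with $T\in\mathcal T_0$ and $f_1,\dots,f_K\in\mathcal F$. Select $\hat\pi$ by least squares against the label indicators on the other half of the sample. Let $\hat g_{\rm inv}$ maximize $\hat\pi$.

The paths enter only through inner products, so $\hat g_{\rm inv}$ is invariant. It uses bounds on the drifts and their derivatives, but not the drifts themselves.

### 2.3 Main Theorems

**Theorem 2.5 (lower bound).** *Fix a model satisfying Assumption 2.1.*

*(a) Under (E), there are $c,C>0$ such that, whenever $M\ge C\sqrt N$, every invariant learner satisfies*
$$\mathbb E\,\mathcal E(\hat g)\ge cN^{-1/2}.$$

*(b) Under (C), for each $n_0$ there is $c>0$ such that, for all $N,M\ge1$, every $\mathcal V$-invariant learner with $\dim\mathcal V\le n_0$ satisfies*
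$$\mathbb E\,\mathcal E(\hat g)\ge c\,(N^{-1/2}+\Delta).$$

*The learner and $\mathcal V$ may depend on the model.*

Coarse grids in (b) are handled by the following classification counterpart of the Lévy area obstruction of Clark and Cameron (1980).

**Proposition 2.6.** *Under (C), every classifier that reads the path at no more than $s\ge1$ fixed times has excess risk at least $c/s$.*

This also bears on the sparse networks of Bos and Schmidt-Hieber (2022), which are not invariant. A network with $s$ nonzero weights reads at most $s$ times. Hence a bound of the form "approximation error $+\,s/N$" cannot be smaller than $cN^{-1/2}$.

For the upper bound, write $\|f\|_{\rm w}=\sup_xe^{-|x|}|f(x)|$ and take $N\ge4$.

**Theorem 2.7 (upper bound).** *Let Assumption 2.2 hold and set $\chi=(N^{-1/2}+\Delta)\log^6(NM)$.*

*(a) We have*
$$
\mathbb E|\hat\pi-\pi^*|^2\le C\Big(\max_k\min_{f\in\mathcal F}\|f-b_k\|_{\rm w}^2+\frac{\log|\mathcal F|}N+\chi\Big).
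$$

*(b) Suppose also that Assumption 2.3 holds and that $\|\nabla^mb_k\|_\infty\le\Lambda_m<\infty$ for all $m\ge0$. Let $\mathcal F$ be a minimal $N^{-1}$-net, for $\|\cdot\|_{\rm w}$, within the class defined by these derivative bounds. Then, for every $\varepsilon\in(0,1)$,*
$$\mathbb E\,\mathcal E(\hat g_{\rm inv})\le C\chi^{1-\varepsilon}.$$

We compare this with the plug-in classifier $\hat g_{\rm plug}$ of Zhao, Fan and Liu (2026), which maximizes
$$
\log\mathfrak p_k+\sum_{m<M}\Big(\hat b_k(X_{t_m})\cdot(X_{t_{m+1}}-X_{t_m})-\frac\Delta2|\hat b_k(X_{t_m})|^2\Big).
$$
Their drift estimators live on a compact set. We therefore take $\mathbb Z^d$-periodic drifts, estimate them on $\mathcal K=[-\frac12,\frac12)^d$, and extend the estimators periodically. For a test path independent of $\mathcal D_N$, let
$$
\mathsf e_k=\mathbb E\Big[\frac1M\sum_{m<M}\big(|\hat b_k-b_k|^2\mathbf 1_{\mathcal K}\big)(X_{t_m})\,\Big|\,Y=k\Big].
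$$

**Theorem 2.8 (plug-in classifier).** *Let Assumptions 2.2 and 2.3 hold, with periodic drifts and uniformly bounded estimators. For every $\varepsilon\in(0,1)$,*
$$\mathbb E\,\mathcal E(\hat g_{\rm plug})\le C\big(\Delta+\max_k\mathsf e_k\big)^{1-\varepsilon}.$$

Zhao, Liu and Hoffmann (2025, Corollary 2.3) prove that $\mathsf e_k\le C\phi_N\log^3N$ when $\Delta\lesssim\phi_N\log^3N$. Their estimator is least squares over bounded sparse ReLU networks of depth $\asymp\log N$, width $\gtrsim N\phi_N$ and sparsity $\asymp N\phi_N\log N$. Here $\phi_N$ is the compositional rate of Schmidt-Hieber (2020), which equals $N^{-2\beta/(2\beta+d)}$ for $\beta$-Hölder drifts. Taking $\beta$ large in this bound, and $O=\mathbb R^d$ in (E), gives the following consequence of the three theorems.

**Corollary 2.9.** *Let $X_0=0$. Suppose that the drifts are periodic and $C^\infty$, that no two agree at any point, and that $g^*$ is not almost surely constant. Fix $a\ge1$ and $\varepsilon>0$. For $N\le M\le N^a$ and $N$ large,*
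$$
cN^{-1/2}\le\inf_{\hat g\ \rm invariant}\mathbb E\,\mathcal E(\hat g)\le CN^{-1/2+\varepsilon},
\qquad\text{while}\qquad
\mathbb E\,\mathcal E(\hat g_{\rm plug})\le CN^{-1+\varepsilon}.
$$

For $C^3$ compositional drifts, the same argument gives a polynomial separation whenever $\phi_N$ is polynomially smaller than $N^{-1/2}$.

## 3 Examples

### 3.1 Example 1: Double-layer potential drifts

The main experiment of Zhao, Fan and Liu (2026) has equal priors, $X_0\sim\mathcal N(0,I_d)$, and
$$b_k(x)=-x+\phi\big(\theta(s(x)+\alpha_k)\big)\mathbf 1_d,\qquad s(x)=\frac1d\sum_ix_i,$$
with $\theta>0$ and distinct $\alpha_k$. We verify (E) for any nonzero real-analytic Schwartz function $\phi$, such as the profile used by Zhao, Liu and Hoffmann (2025).

Write $b_k=\nabla u_k$ and $V_k=\frac12(\operatorname{div}b_k+|b_k|^2)$. Itô's formula and integration by parts give
$$
F_k=u_k(X_1)-u_k(X_0)-\int_0^1V_k(X_t)\,dt,\qquad
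\int(V_l-V_k)e^{2u_k}=\frac12\int|b_l-b_k|^2e^{2u_k}.
$$
Thus $V_l-V_k$ takes both signs when $k\ne l$. By analyticity, there are two points at which $k\mapsto V_k$ has different strict minimizers.

If $s(X_0)$ and $s(X_1)$ are large, the endpoint terms are nearly the same for all classes. A Brownian bridge has positive probability of spending almost all its time near either of the two points. Hence (E) holds with $O$ a small distant ball, and Theorem 2.5(a) applies in every dimension.

### 3.2 Example 2: Rotating Ornstein–Uhlenbeck processes

In $\mathbb R^2$, let $b_k(x)=-x+\alpha_k(-x_2,x_1)$ with distinct $\alpha_k$. Condition (C) holds. Although this model is parametric, no invariant learner beats $N^{-1/2}$ for any $M$, even if it receives $X_0$ and $X_1$ as separate features.

## 4 Conclusion

For the smooth models of Corollary 2.9, the optimal exponent of invariant learning is exactly $1/2$, while plug-in learning approaches exponent $1$. The loss comes from having to learn the coordinate system, and the exponent does not deteriorate as the grid is refined.

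**Limitation.** The noise is additive, and the constants depend on $d$. The upper bounds need more assumptions than the lower bound. Theorem 2.5 does not cover coordinatewise optimizers such as Adam, non-invariant initializations, or architectures that encode time order. Finally, Theorem 2.7 is a statistical statement: we do not claim that its classifier is computationally efficient, or that gradient descent attains its rate.

## Appendix A. Detailed proofs

Here $E$ and $\|\cdot\|_p$ refer to $\gamma$, under which $X=X_0+W$. We write $\Psi=\mathbf O(a)$ if $\|\Psi\|_p\le C_pa$ for every finite $p$. The Malliavin derivative in $W$ is $D$, and $\partial_v=\langle D\,\cdot,v\rangle_H$. Along a line $s\mapsto X+sv$, we always use absolutely continuous versions. The standard Gaussian facts used below are in Bogachev (1998) and Nualart (2006).

### A.1 Gaussian estimates

We use three facts repeatedly.

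* **Shifts.** By the Cameron–Martin formula, $\|\Psi(X+w)\|_p\le C\|\Psi\|_{2p}$ for bounded $\|w\|_H$. The density of the shift is bounded above and below wherever $W(w)$ is bounded.
* **Integrability.** We have $e^{F_k}\in L^{1+\eta}(\gamma)$ for some $\eta>0$. Indeed, Cauchy–Schwarz under class $k$ gives
$$\big(Ee^{(1+\eta)F_k}\big)^2\le\mathbb E\Big[\exp\Big((2\eta^2+\eta)\int_0^1|b_k(X_t)|^2dt\Big)\,\Big|\,Y=k\Big],$$
and $\sup_t|X_t|$ is subgaussian by Gronwall's lemma. For bounded drifts, $e^{\pm F_k}$ has all moments.
* **Eigenvalues.** The $i$-th eigenvalue of the form $\|\cdot\|_*^2$ on $H$ is at most $C/i^2$. Its $L^2$ part has the Brownian eigenvalues, and its endpoint part has rank $d$. By the min–max principle, the same bound holds on every closed subspace.

**Lemma A.1.** *Let $F=\int h(X)\cdot dX-\int V(X)dt$. Suppose that $h\in C^3$ has bounded derivatives of orders $1,2,3$, and that $V\in C^2$ and its derivatives have polynomial growth. Let $\omega$ be the curl of $h$ and $\zeta=-\frac12\sum_i\partial_i^2h-\nabla V$. For $v,w\in H$,*
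$$
\partial_vF=h(X_1)\cdot v(1)+\int_0^1v^\top\omega(X)\,dX+\int_0^1v\cdot\zeta(X)\,dt
=h(X_1)\cdot v(1)+\mathbf O(\|v\|_{L^2}), \tag{3}
$$
$$
\partial_w\partial_vF=\int_0^1v^\top\omega(X)\dot w\,dt+\mathbf O(\|v\|_*\|w\|_\infty), \tag{4}
$$
$$
|\partial_vF|+\|D\partial_vF\|_H=\mathbf O(\|v\|_*). \tag{5}
$$

*Proof.* Differentiation gives
$$\partial_vF=\int h(X)\cdot\dot v\,dt+\int\big((v\cdot\nabla)h\big)(X)\cdot dX-\int v\cdot\nabla V(X)\,dt.$$
Applying Itô's formula to $h(X_t)\cdot v(t)$ yields the identity in (3). Differentiate it in direction $w$. The derivative of $dX$ gives the main term of (4). All remainders are bounded by the Burkholder–Davis–Gundy (BDG) inequality. The kernel of $D\partial_vF$ at time $t$ is $\omega(X_t)^\top v(t)$ plus the same remainders, with $w$ replaced by $\mathbf 1_{[t,1]}$ times a coordinate vector. This proves (5). ∎

**Lemma A.2.** *Let $F=F_k$.*

*(a) If $W,W'$ are jointly Gaussian Brownian motions, independent of $X_0$, then*
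$$F(X_0+W)-F(X_0+W')=\mathbf O\big((E\|W-W'\|_*^2)^{1/2}\big).$$

*(b) Consider a centred Gaussian path with covariance operator $\Sigma$ on $H$. Suppose that $\Sigma-\mathrm{Id}$ has finite rank, $c\le\Sigma\le C$ and $\|\Sigma-\mathrm{Id}\|_{\rm HS}\le C$. Then its density $\rho$ with respect to Wiener measure satisfies $\|\rho\|_{1+\eta}\le C'$ for some $\eta>0$, and $\log\rho=\mathbf O(\|\Sigma-\mathrm{Id}\|_{\rm HS})$.*

*(c) If an operator $A$ on $H$ has rank at most $n$, $\|A\|_{\rm op}\le\frac12$ and $\|A\|_{\rm HS}\le C$, then*
$$F(X+AW)-F(X)=\mathbf O\big(\|A\|_{\rm op}\log(2n)\big).$$

*Proof.* (a) Expand $W(v)-W'(v)=\sum_i\langle v,a_i\rangle_H\eta_i$, with independent standard normal $\eta_i$. Then $\sum_i\|a_i\|_*^2=E\|W-W'\|_*^2$.

First let $F$ be a smooth cylindrical functional. Given $X_0$, its two values can be written as $f(\xi)$ and $f(e^{-\mathsf A}\xi)$, where $\xi$ is a finite-dimensional standard Gaussian vector and $\mathsf A$ is antisymmetric with spectrum in $i[-\pi,\pi]$. To obtain this representation, extend the isometry $W(v)\mapsto W'(v)$ to a rotation, adding one dimension if needed. The spectral condition gives $|\mathsf Ax|\le\frac\pi2|(e^{\mathsf A}-\mathrm{Id})x|$.

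The derivative of $u\mapsto f(e^{-u\mathsf A}\xi)$ has the law of $\xi\cdot\mathsf A\nabla f(\xi)$. This is the Gaussian divergence of $\mathsf A\nabla f$, since $\operatorname{tr}(\mathsf A\nabla^2f)=0$. Meyer's inequality bounds the $L^p$ norm of a divergence by those of the field and its derivative, independently of the dimension. For $p\ge2$, we obtain
$$
\|F(X_0+W)-F(X_0+W')\|_p^2\le C\sum_i\Big(\|\partial_{a_i}F\|_p^2+\big\|\|D\partial_{a_i}F\|_H\big\|_p^2\Big).
$$
Before Minkowski's inequality is applied in this last step, the bound is continuous in the Sobolev space $\mathbb D^{2,p}$. It therefore extends to $F_k$, and (5) concludes.

(b) Let $s_i$ be the eigenvalues of $\Sigma$. Then
$$2\log\rho=\sum_i(1-s_i^{-1})(\xi_i^2-1)+\sum_i(1-s_i^{-1}-\log s_i),$$
which gives the second claim. For small $\eta$,
$$E\rho^{1+\eta}=\prod_is_i^{-\eta/2}(1+\eta-\eta s_i)^{-1/2}\le\exp\Big(C\sum_i(s_i-1)^2\Big).$$

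(c) Choose an orthonormal basis $(a_i)$ of the range of $A$ with $\|a_i\|_*\le C/i$. Then
$$\frac d{du}F(X+uAW)=\sum_i(\partial_{a_i}F)(X+uAW)\,W(A^*a_i).$$
By (b), (5) and Hölder's inequality, the $i$-th term is $\mathbf O(\|A\|_{\rm op}/i)$. ∎

### A.2 High-frequency reflections move the decision boundary

In Sections A.2 and A.3, $J\ge2$ is a free integer and $\delta=J^{-1/2}$. Fix $C_0\ge1$. Let $v_1,\dots,v_n$ be orthonormal in the scalar Cameron–Martin space, and put
$$\bar v_j(t)=\int_0^tv_j,\qquad v_\circ=\sum_jv_j(1)v_j.$$
Call the family *admissible* if $J/C_0\le n\le J$ and
$$
\frac1{C_0J}\le\|v_j\|_{L^2}\le\|v_j\|_*\le\frac{C_0}J,\qquad
\Big\|\sum_jv_j^2\Big\|_\infty\le\frac{C_0}J,\qquad
\|\bar v_j\|_\infty\le C_0J^{-3/2}. \tag{6}
$$
When working under (E), we also require
$$
|v_j(1)|\ge(C_0J)^{-1},\qquad\|v_\circ\|_{L^2}\le C_0J^{-3/2}. \tag{7}
$$

For a unit vector $e\in\mathbb R^d$, the reflection
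$$RX=X-2\sum_jW(v_je)\,v_je$$
preserves $\gamma$. The Gaussian $L^p$ Poincaré inequality in the reflected coordinates gives, for $p\ge2$,
$$
\|\Psi\circ R-\Psi\|_p\le C\Big(\sum_j\|\partial_{v_je}\Psi\|_p^2\Big)^{1/2}. \tag{8}
$$
In particular, $F_k\circ R-F_k=\mathbf O(\delta)$.

**Lemma A.3.** *Under (E) or (C), there is a unit vector $e$ such that, for every $C_0$, the following holds for some $c,J_0$. Let $J\ge J_0$ and let $R$ come from an admissible family. Let $U$ be a measurable involution of path space that maps $\gamma$ to $\rho\gamma$, with*
$$
\|\log\rho\|_2\le C_0\delta,\qquad\max_k\|F_k\circ U-F_k\circ R\|_2\le C_0\delta^2\log J. \tag{9}
$$
*Then every randomized classifier $g$ satisfies $\mathcal E(g)+\mathcal E(g\circ U)\ge c/J$.*

*Proof.* **Step 1. A nondegenerate region.** We define a convex open set of paths $\mathcal O$, a differential operator $\mathcal A$, variables $Q,\Theta_k$, and a direction $w\in H$ such that
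$$
\gamma\big(X\in\mathcal O,\ X+w\in\mathcal O,\ g^*(X)\ne g^*(X+w)\big)>0. \tag{10}
$$
Neither $\mathcal O$ nor $w$ will depend on $J$ or on the family.

*Under (E).* Some $x^*\in O$ has the property that (E) holds for every small ball around it. Otherwise the local functions of $X_0$ would agree on overlapping balls, and hence throughout the connected set $O$. Choose $e$ with the $e\cdot b_k(x^*)$ pairwise distinct. Let $\mathcal O$ be the set of paths ending in a sufficiently small ball around $x^*$. Set
$$
\mathcal A=J\partial_{v_\circ e},\qquad Q=\sqrt J\,W(v_\circ e),\qquad\Theta_k=Jv_\circ(1)\,e\cdot b_k(X_1).
$$
Note that $Jv_\circ(1)\asymp1$. For a set of initial values of positive probability, two labels have positive conditional probability in $\mathcal O$. Wiener measure is ergodic under translations by a countable dense subgroup of $H$, so (10) holds for some $w$.

*Under (C).* Choose $x^*$ and orthonormal $e,e'$ with the numbers $e^\top\omega_k(x^*)e'$ pairwise distinct. For small $\tau$, let $\mathcal O=\{\sup_{t\in[\tau,1]}|X_t-x^*|<\tau\}$. With $\mu=J\sum_jv_j^2$, set
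$$
\mathcal A=J\sum_j\partial_{\bar v_je'}\partial_{v_je},\qquad
Q=\sqrt J\sum_jW(v_je)W(\bar v_je'),\qquad
\Theta_k=\int_0^1\mu(t)\,e^\top\omega_k(X_t)e'\,dt.
$$
Here $0\le\mu\le C_0$ and $\int\mu\ge C_0^{-3}$.

To obtain (10), consider the loops
$$w_m^\pm(t)=m^{-1/3}\big(\sin(mt)\,e\pm(1-\cos mt)\,e'\big).$$
Integrate (3) along the segment from $X$ to $X+w_m^\pm$. Since $\|w_m^\pm\|_\infty^2\|\dot w_m^\pm\|_\infty\le C$, this gives
$$
F_k(X+w_m^\pm)=\pm\frac{m^{1/3}}2\int_0^1(1-\cos mt)\,e^\top\omega_k(X_t)e'\,dt+\mathbf O(1).
$$
By the Riemann–Lebesgue lemma, with probability tending to $\gamma(\mathcal O)>0$ the following holds: $X$ and both shifted paths lie in $\mathcal O$, and the two shifted paths are assigned to the classes with the largest and the smallest value of $e^\top\omega_k(x^*)e'$. Quasi-invariance gives (10) with $w=w_m^+-w_m^-$ and $m$ large.

*In both cases* the following properties hold.

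* On $\mathcal O$, each difference $\Theta_k-\Theta_l$, $k\ne l$, has constant sign and modulus at least $c$.
* We have $Q\circ R=-Q$ and $Q,\Theta_k=\mathbf O(1)$.
* By Gaussian integration by parts, together with (3), (4), (6) and (7),
$$
E[\Psi Q]=\delta\,E[\mathcal A\Psi],\qquad\mathcal AF_k=\Theta_k+\mathbf O(\delta). \tag{11}
$$

Malliavin derivatives vanish almost surely on level sets. Thus (11) gives $\gamma(\mathcal O\cap\{S_k=S_l\})\le C\delta^2$. Admissible families exist for arbitrarily large $J$ by Section A.3, so ties in $\mathcal O$ have probability zero.

**Step 2. A short crossing.** Let $1/r$ be an integer. Restrict (10) to an event of positive probability on which $W(w)$ is bounded. Divide the segment into $1/r$ pieces and apply the Cameron–Martin formula. We find labels $k\ne l$ and an event $E_r\subset\mathcal O$, with $\gamma(E_r)\ge cr$, on which:

* $k$ is the strict maximizer of the scores at $X$;
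* $l$ is the strict maximizer at $X+rw$;
* $|W(w)|\le C$.

The event does not depend on $J$. Until $r$ is fixed in Step 4, the constants $c,C$ do not depend on $r$.

**Step 3. The reflection has size $\delta$ on $E_r$.** Define
$$
Z_i(s)=\delta^{-1}\big(F_i(R(X+sw))-F_i(X+sw)\big),\qquad Z=Z_k(0)-Z_l(0).
$$
Let $\Phi$ be a smooth function, bounded together with its derivatives, of $X_0$ and finitely many $W(u)$ with $\dot u\in C_c^\infty(0,1)$. For such $u$, we have $|\langle u,v\rangle_H|\le C_u\|v\|_{L^2}$. Since $Q$ is odd under $R$, (11) yields
$$
E[\Phi ZQ]=-E\,\mathcal A\big[(\Phi+\Phi\circ R)(F_k-F_l)\big]=-2E[\Phi(\Theta_k-\Theta_l)]+O_\Phi(\delta).
$$
To check the remainder, consider the terms in which a derivative falls on $\Phi$ or $\Phi\circ R$. They have order $J\|v_\circ\|_{L^2}$ under (E), and $J\sum_j\|v_j\|_*\|\bar v_j\|_\infty$ under (C). Both are $O(\delta)$. Moreover, $\Phi\circ R-\Phi=\mathbf O(\delta)$ by (8).

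Such $\Phi$ are dense in $L^2$, and $ZQ$ and $\Theta_i$ are uniformly bounded in $L^2$. Approximating $\mathbf 1_{E_r}$, we get, for $J\ge J_0(r)$ and any $\eta>0$,
$$
c\,\gamma(E_r)\le|E[\mathbf 1_{E_r}ZQ]|\le C\eta\,\gamma(E_r)^{1/2}+C\gamma(E_r\cap\{|Z|>\eta\})^{1/2}.
$$
With $\eta=c_1\sqrt r$ and $c_1$ small, it follows that
$$
\gamma(E_r\cap\{|Z|>\eta\})\ge cr^2. \tag{12}
$$

**Step 4. Reaching the boundary.** At $X^s=X+sw$,
$$
\delta Z_i'(s)=(\partial_{Rw-w}F_i)(RX^s)+(\partial_wF_i)(RX^s)-(\partial_wF_i)(X^s).
$$
By Cauchy–Schwarz and (6), $\|Rw-w\|_*\le C\delta$. Thus (5) and (8) give $Z_i'(s)=\mathbf O(1)$. With $\eta'=\eta/(20K)$,
$$
\gamma\Big(\max_i\sup_{s\le r}|Z_i(s)-Z_i(0)|>\eta'\Big)\le C(r/\eta)^6\le Cr^3 .
$$
Fix $r$ so small that this is less than half of the bound in (12).

By (5), the functions $S_i(X^s)$ and $S_i(RX^s)$ are bounded and Lipschitz on $[0,r]$, with a constant independent of $J$, outside an event of arbitrarily small probability. As $J\to\infty$, the probability that $R$ changes either strict maximizer from Step 2 tends to zero. After removing these exceptional events from (12), an event of probability at least $c$ remains.

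On this event, the Lipschitz function
$$m(s)=\max_iS_i(RX^s)-\max_iS_i(X^s)$$
runs from $\delta Z_k(0)$ to $\delta Z_l(r)$. Remove from the range of $m/\delta$ the $2\eta'$-neighbourhoods of the $K$ numbers $Z_i(0)$. A set of length at least $\eta/2$ remains. Hence, on a set of $s$ of length at least $c\delta$,
$$|m(s)-\delta Z_i(s)|\ge\eta'\delta\qquad\text{for all }i.$$

Let $G_i=\max_jS_j-S_i\ge0$. Then $m(s)-\delta Z_i(s)=G_i(RX^s)-G_i(X^s)$. Fubini's theorem and the Cameron–Martin formula now give
$$
\gamma\Big(\min_i\big(G_i(X)+G_i(RX)\big)\ge\eta'\delta,\ \max_i|S_i(X)|\le C\Big)\ge c\delta. \tag{13}
$$

**Step 5. Excess risks.** Let $\mathsf r_i=e^{\max_jS_j}(1-e^{-G_i})$, and let $g_i$ be the probability of predicting $i$. Then $\mathcal E(g)=E\sum_ig_i\mathsf r_i$. A change of variables gives
$$
\mathcal E(g)+\mathcal E(g\circ U)\ge E\min_i\big(\mathsf r_i+\rho\;\mathsf r_i\circ U\big).
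$$
By (8), (9) and Markov's inequality, outside an event of probability $O(\delta^2\log^2J)=o(\delta)$ we have, for all $i$,
$$\rho\ge\tfrac12,\qquad|S_i\circ U-S_i|\le1,\qquad|S_i\circ U-S_i\circ R|\le\eta'\delta/4.$$
By (13), the minimum is therefore at least $c\delta$ with probability at least $c\delta$. ∎

### A.3 Proofs of the lower bounds

*Proof of Proposition 2.6.* Divide $[0,1]$ into $J=\max(2s,J_0)$ equal cells. At least $J/2$ open cells contain no observation time. On each of them take the tent function of height $1/(2\sqrt J)$. These functions satisfy (6), and their reflection changes no observation. Hence $g\circ R=g$, and Lemma A.3 with $U=R$ concludes. ∎

**The sine basis.** For $1\le j\le M$, set
$$
\theta_j=\frac{(2j-1)\pi}{2M+1},\qquad
\mathsf s_j(t_m)=2\sqrt{\frac M{2M+1}}\sin(m\theta_j),\qquad
\nu_j=2M\sin\frac{\theta_j}2,\qquad\psi_j=\frac{\mathsf s_j}{\nu_j}.
$$
The $\mathsf s_j$ diagonalize the second-difference matrix with a fixed left end and a free right end. They are orthonormal for $\langle\cdot,\cdot\rangle_M$, the $\psi_j$ are orthonormal in the Cameron–Martin norm, and
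$$W(\psi_je)=\nu_j\langle W,\mathsf s_je\rangle_M.$$
We have $\nu_j\asymp j$ and $\nu_{j+1}-\nu_j\le\pi$, with $\nu_{j+1}-\nu_j\ge c$ for $j\le M/2$. Interpolated vectors starting at zero satisfy $\frac16\|v\|_M^2\le\|v\|_{L^2}^2\le\|v\|_M^2$.

*Proof of Theorem 2.5.* Take $n_0=0$ in part (a). Put $\ell=n_0+2$ and $J=\lceil C_1\sqrt N\rceil$, with $C_1$ large. In part (b), Proposition 2.6 supplies the term $c\Delta$, and also settles the case $M<2(\ell+1)J$. We may therefore assume $M\ge2(\ell+1)J$ in both parts.

**Step 1. Reflections of the observations.** Split $\{J+1,\dots,(\ell+1)J\}$ into $J$ consecutive blocks of length $\ell$. In block $a$, choose a unit coefficient vector $(\alpha_j)$ such that $u_a=\sum_j\alpha_j\mathsf s_j$ satisfies
$$\langle u_a,1\rangle_M=0,\qquad u_ae\perp\mathcal V.$$
This is possible because there are at most $\ell-1$ linear constraints. Put $v_a=\sum_j\alpha_j\psi_j$.

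We have $\|v_a\|_\infty\le C/J$ and $\|v_a\|_{L^2}\asymp1/J$. Summing the sines gives $\|\bar v_a\|_\infty\le C/J^2$. So every subfamily of size at least $J/8$ satisfies (6).

In part (a), the blocks have two elements. Since $\sum_m\sin(m\theta_j)=\frac12\cot(\theta_j/2)>0$, the two coefficients have opposite signs. Since $\sin(M\theta_j)=(-1)^{j-1}\cos(\theta_j/2)$, it follows that $|v_a(1)|\ge c/J$. The $v_a$ are orthogonal for $\langle\cdot,\cdot\rangle_M$, which gives the rest of (7).

For $A\subset\{1,\dots,J\}$, let $R_A$ be the reflection associated with $(v_a)_{a\in A}$, and set
$$
U_AX=X-2\sum_{a\in A}\langle\bar X,u_ae\rangle_M\,u_ae .
$$
On observation vectors, $U_A$ is orthogonal and fixes $\mathcal V$. It also fixes constant paths and initial values, and $U_AU_{A'}=U_{A\triangle A'}$.

In the coordinates $W(\psi_je)$ of a reflected block, the matrices of $U_A$ and $R_A$ are
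$$\mathrm{Id}-2(\alpha_i\alpha_j\nu_i/\nu_j)_{i,j}\qquad\text{and}\qquad\mathrm{Id}-2(\alpha_i\alpha_j)_{i,j}.$$
Within a block, $|\nu_i/\nu_j-1|\le C/J$. Thus $U_A=(\mathrm{Id}+A_0)R_A$ for an operator $A_0$ of rank at most $\ell J$ and norm at most $C/J$. Lemma A.2(b,c) gives (9), and the same bounds in every $L^p$. Applying Lemma A.3 to $g\circ U_A$, we obtain
$$
\mathcal E(g\circ U_A)+\mathcal E(g\circ U_{A'})\ge c_2/J\qquad\text{if }|A\triangle A'|\ge J/8. \tag{14}
$$

**Step 2. Information.** Let $P_k$ be the path law of class $k$, and $P_k^A$ its image under $U_A$. By (8) and the preceding bounds,
$$\lambda=\log\frac{dP_k}{dP_k^A}=F_k-F_k\circ U_A-\log\rho=\mathbf O(\delta).$$
Also $\lambda\circ U_A=-\lambda$. Using $(e^x-e^y)(x-y)\le\frac12(e^x+e^y)(x-y)^2$ and Hölder's inequality,
$$\mathrm{KL}(P_k^A\|P_k)\le E[e^{F_k}\lambda^2]\le C/J.$$
The relative entropy of $U_A\mathcal D_N$ with respect to $\mathcal D_N$ is therefore at most $CN/J$.

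**Step 3. Testing.** The Varshamov–Gilbert lemma gives at least $2^{J/8}$ subsets with pairwise symmetric differences of size at least $J/8$ (Tsybakov, 2009). Draw $A$ uniformly among them and observe $U_A\mathcal D_N$. By Fano's inequality, every estimator of $A$ errs with probability at least
$$1-\frac{CN/J+\log2}{(J/8)\log2}\ge\frac12,$$
provided that $C_1$ is large.

Consider the estimator that minimizes $A'\mapsto\mathcal E\big(\hat g(\cdot;U_A\mathcal D_N)\circ U_{A'}\big)$. By (14), if it errs, the value at $A'=A$ is at least $c_2/(2J)$. By invariance, that value equals $\mathcal E(\hat g(\cdot;\mathcal D_N))$. Hence $\mathbb E\,\mathcal E(\hat g)\ge c_2/(4J)$. ∎

### A.4 Proof of Theorem 2.7

We return to the value of $J$ in Section 2.2. We may assume that it exceeds a large constant, since otherwise $\chi\ge c$.

Index the $Md$ products of the $\psi_j$ with coordinate vectors by a single index $j$, in order of frequency, so that still $\nu_j\asymp j$. Identify $\mathbb R^{Md}$ with their span in $H$. Let $\xi$ be the coordinate vector of the interpolated path, and put $\Sigma_0=\operatorname{diag}(\nu_j^{-2})$. In the orthonormal sine basis for $\langle\cdot,\cdot\rangle_M$, the observation is $\Sigma_0^{1/2}\xi$.

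**Step 1. Covariances.** Write $\mathbb E\,\xi\xi^\top=\mathrm{Id}+\mathsf B$ and $\mathcal L=\sum_ke^{S_k}$. Integration by parts gives $x^\top\mathsf By=E[W(x)\partial_y\mathcal L]$. Together with (5), this proves the first bound in
$$
|\mathsf By|\le C\|y\|_*,\qquad c\le\mathrm{Id}+\mathsf B\le C. \tag{15}
$$
The lower bound follows from $(E|W(y)|)^2\le E[\mathcal LW(y)^2]\,E[\mathcal L^{-1}]$.

The empirical second moment is $\hat\Sigma=\Sigma_0^{1/2}(\mathrm{Id}+\mathsf B+\mathsf G)\Sigma_0^{1/2}$, where $\mathsf G$ is the sampling error. Under $\mathbb P$, $\xi$ is a standard Gaussian vector plus a vector of bounded norm, so it is uniformly subgaussian. Put $\mathsf D=\operatorname{diag}(\min(1,J/\nu_j))$. With probability at least $1-C/N$,
$$
\max_{i,j}|\mathsf G_{ij}|\le C\sqrt{\mathsf L/N},\qquad
\|\mathsf{DGD}\|_{\rm op}\le C\sqrt{(J+\mathsf L)/N}\le CJ^{-1/2}. \tag{16}
$$
The first bound is Bernstein's inequality. For the second, we use Koltchinskii and Lounici (2017, Theorem 9). For $n$ centred subgaussian vectors whose covariance has norm $O(1)$ and trace $O(J)$, it bounds the operator error by $C\sqrt{(J+t)/n}$ with probability $1-e^{-t}$, when $t\ge1$ and $J+t\le n$. Apply it to $\mathsf D\xi$ multiplied by an independent random sign.

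From now on, condition on a first half-sample satisfying (16). The complement contributes $O(1/N)$.

**Step 2. The true score map.** Let $T$ have columns $y_i=\hat\lambda_i^{-1/2}\Sigma_0^{1/2}\hat e_i$, so that $z=T^*\xi$. We claim that
$$
c\le\Gamma_T\le C,\qquad\|\Gamma_T-\mathrm{Id}+T^*\mathsf BT\|_{\rm op}\le CJ^{-1/2}, \tag{17}
$$
$$
E\|(\mathrm{Id}-\Pi_T)W\|_*^2\le C/J, \tag{18}
$$
$$
\sum_{i,j}|T_{ji}|/\nu_j\le C\log J. \tag{19}
$$

*Proof of (17).* For $y=\Sigma_0^{1/2}u$, we have $|\mathsf D^{-1}y|^2\le|y|^2+J^{-2}|u|^2$. Hence (15) and (16) imply
$$
c|y|^2-CJ^{-5/2}|u|^2\le u^\top\hat\Sigma u\le C|y|^2+CJ^{-5/2}|u|^2. \tag{20}
$$
By min–max, $\hat\lambda_i\asymp i^{-2}$ for $i\le J+1$. Taking $u=\sum_{i\le J}a_i\hat\lambda_i^{-1/2}\hat e_i$ gives $|Ta|\asymp|a|$ and $\|\mathsf D^{-1}T\|_{\rm op}\le C$. Since $T^*(\mathrm{Id}+\mathsf B+\mathsf G)T=\mathrm{Id}$, (17) follows.

*Proof of (18).* If $y\in\mathbb R^{Md}$ is orthogonal to the range of $T$, then $u=\Sigma_0^{1/2}y$ is orthogonal to $\hat e_1,\dots,\hat e_J$. By (20),
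$$|u|^2\le|y|\,|\Sigma_0^{1/2}u|\le C|y||u|/J.$$
Functions vanishing on the grid satisfy $\|v\|_{L^2}\le\|v\|_H/M$. Therefore $\|v\|_{L^2}\le C\|v\|_H/J$ on the whole orthogonal complement of the range of $T$ in $H$.

On that complement, the $L^2$ form has trace at most $C\sum_i\min(J^{-2},i^{-2})\le C/J$. The endpoint form has rank at most $d$ and satisfies $|v(1)|^2\le2\|v\|_{L^2}\|v\|_H$. This proves (18).

*Proof of (19).* Fix $i$, and write $y=y_i$ and $\hat\nu=\hat\lambda_i^{-1/2}\asymp i$. In this paragraph, subscripts $j$ denote coordinates. The eigenvector equation says that $\hat y=(\mathrm{Id}+\mathsf B+\mathsf G)y$ has coordinates $\hat y_j=\nu_j^2y_j/\hat\nu^2$. Thus, when $\nu_j\ne\hat\nu$,
$$
\frac{|y_j|}{\hat\nu}+\frac{|\hat y_j|}{\nu_j}=\frac{|(\mathsf By+\mathsf Gy)_j|}{|\nu_j-\hat\nu|}. \tag{21}
$$
Let $a$ be the sum of the left side over all $j$. By (16),
$$\mathsf L\,|\mathsf Gy|_\infty\le C\mathsf L^{3/2}N^{-1/2}\,\hat\nu a\le Cc_0a.$$

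Every vector satisfies $\|x\|_*\le C\sum_j|x_j|/\nu_j$, and $\sum_j\nu_j^{-1}\le C\mathsf L$. By (15), the operator $(\mathrm{Id}+\mathsf B)^{-1}=\mathrm{Id}-(\mathrm{Id}+\mathsf B)^{-1}\mathsf B$ is bounded for $\|\cdot\|_*$. Consequently,
$$|\mathsf By|\le C\|y\|_*\le C\|\hat y-\mathsf Gy\|_*\le Ca.$$

Since $\hat\nu\le Cc_0M$, at most $Cs$ frequencies lie within distance $s\ge1$ of $\hat\nu$. Because $|y|\le C$, these contribute at most $C_s/i$ to $a$. For the others, use (21), applying Cauchy–Schwarz to the term $\mathsf By$. This gives
$$
a\le C_s/i+Cs^{-1/2}|\mathsf By|+C\mathsf L|\mathsf Gy|_\infty\le C_s/i+C(s^{-1/2}+c_0)\,a.
$$
Choose $s$ large and $c_0$ small. Then $a\le C/i$. Finally, $y=\hat y-\mathsf By-\mathsf Gy$ gives $\sum_j|y_j|/\nu_j\le Ca$. Summing over $i$ proves (19).

**Step 3. The finite family.** Let $\mathcal T$ be the set of all $Md\times J$ matrices satisfying (17)–(19) for some symmetric $\mathsf B$ that satisfies (15). This set is deterministic. Put $\epsilon=J^{-1/2}\log J$, and let $\|T\|_*^2$ be the sum of the squared $*$-norms of the columns. We partition $\mathcal T$ according to three quantities.

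1. The matrix $(T_{ji}/\nu_j)$, to Euclidean accuracy $C\epsilon$. By Maurey's lemma (Pisier, 1981), an $\ell^1$-ball of radius $a$ in $\mathbb R^n$ is covered by $(2n+1)^J$ Euclidean balls of radius $a/\sqrt J$. By (19), this requires $e^{CJ\mathsf L}$ cells.
2. The endpoints of the columns, to accuracy $\epsilon$. They form a bounded vector in $\mathbb R^{dJ}$, so this requires $e^{CJ\log J}$ cells.
3. An associated matrix $\mathsf B$, to operator accuracy $C\epsilon$. Let $P$ project onto the span of the first $\lceil\sqrt J\rceil$ coordinates and the $d$ endpoint functionals. By (15), $\|\mathsf B-P\mathsf BP\|_{\rm op}\le CJ^{-1/2}$. The matrix $P\mathsf BP$ has $O(J)$ parameters, so this also requires $e^{CJ\log J}$ cells.

Let $\mathcal T_0$ contain one element of each nonempty cell. Then $\log|\mathcal T_0|\le CJ\mathsf L$. By (15) and (17), every $T\in\mathcal T$ has a representative $T'\in\mathcal T_0$ with
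$$
\|T-T'\|_*+\|\Gamma_T-\Gamma_{T'}\|_{\rm op}\le C\epsilon. \tag{22}
$$
Also, (15) gives $\|\mathsf B\|_{\rm HS}\le C$, so $\|\Gamma_T-\mathrm{Id}\|_{\rm HS}\le C$ throughout $\mathcal T$.

**Step 4. Proof of (a).** Let $T$ be the true score map and $T'\in\mathcal T_0$. Under $\gamma$, the path $X^{T'}$ is centred Gaussian with covariance
$$
\Sigma'=\mathrm{Id}+T'\Gamma_{T'}^{-1}(\Gamma_T-\Gamma_{T'})\Gamma_{T'}^{-1}T'^*.
$$
Lemma A.2(b) applies uniformly to every $T'\in\mathcal T_0$.

Now let $T'$ be the representative in (22). Since $\Pi_TX=T\Gamma_T^{-1}z$, relations (2), (18) and (22) give
$$E\|X^{T'}-X\|_*^2\le C\epsilon^2.$$
Write $X^{T'}=(\mathrm{Id}+A)W'$, where $A=\Sigma'^{1/2}-\mathrm{Id}$ and $W'$ is a Brownian motion jointly Gaussian with $X$. The operator $A$ has rank at most $J$, operator norm at most $C\epsilon$ and bounded Hilbert–Schmidt norm. In particular, $E\|AW'\|_*^2\le C\epsilon^2$. Lemma A.2(a,c) yields
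$$F_k(X^{T'})-F_k(X)=\mathbf O(\epsilon\log J).$$
By BDG and Lemma A.2(b), $F_f(X^{T'})-F_k(X^{T'})=\mathbf O(\|f-b_k\|_{\rm w})$. Hölder's inequality transfers both estimates to $\mathbb P$.

The softmax map is Lipschitz. Hence some candidate has squared $L^2(\mathbb P)$ distance from $\pi^*$ at most
$$C\Big(\max_k\min_f\|f-b_k\|_{\rm w}^2+\frac{\log^4J}J\Big).$$
The regression function given $(X,\tilde W)$ is $\pi^*(X)$. By Bernstein's inequality and a union bound, least squares over $n$ bounded candidates has expected squared error at most twice the best one plus $C\log(2n)/N$. Since $J^{-1}\log^4J+J\mathsf L/N\le C\chi$, part (a) follows.

**Step 5. Proof of (b).** For every $m$, the usual entropy bound for $C^m$ balls on a cube of side $O(\log N)$ gives $\log|\mathcal F|\le C_mN^{d/m}\log^dN$. Thus (a) is bounded by $C\chi$. By Jensen's inequality, it remains to show that every candidate $\pi$, with associated classifier $g$, satisfies
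$$
\mathcal E(g)\le C\varrho^{1-\varepsilon},\qquad\varrho=\mathbb E|\pi-\pi^*|^2. \tag{23}
$$
We may assume that $\varrho$ is positive and small. We use two properties.

*Smoothness along lines.* For $f$ in the smooth class and bounded $\|w\|_H$, the map $s\mapsto F_f(X+sw)$ is smooth. The supremum over $|s|\le1$ of each derivative has bounded moments, by BDG and Sobolev embedding. Shifting $X$ by $w$ shifts $X^{T'}$ by $T'\Gamma_{T'}^{-1}T^*w$, whose norm is at most $C\|w\|_H$. By Lemma A.2(b), the same moment bounds therefore hold under $\mathbb P$ for $\pi$, as they do for $\pi^*$ and $\log\mathcal L$.

*Transversality.* Fix $k\ne l$ and let $\Lambda=S_k-S_l$. For $\tau\le1$, let $w_i(t)$ be $\tau^{-1/2}(t-1+\tau)_+$ times the $i$-th coordinate vector. These directions have unit $H$-norm, and (3) gives
$$\partial_{w_i}\Lambda=\sqrt\tau\,(b_k-b_l)^i(X_1)+\mathbf O(\tau).$$
By Assumption 2.3, for every $p$,
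$$
\gamma\Big(\max_i|\partial_{w_i}\Lambda|<c\sqrt\tau\Big)\le C_p\tau^p, \tag{24}
$$
and likewise under $\mathbb P$.

Set $A=\varrho^{-\varepsilon/5}$ and choose $\tau$ with $c\sqrt\tau=1/A$. Fix $m\ge2$, depending only on $\varepsilon$, with $A^{1-3m}\le\varrho^2$. Write
$$u=\pi_k^*-\pi_l^*,\qquad\Xi=u-(\pi_k-\pi_l).$$
Let $\Omega_i$ be the event on which $|\partial_{w_i}\Lambda|\ge1/A$, $|W(w_i)|\le A$, and the derivatives of orders $1$ to $m$ of $\Lambda$, $\Xi$ and $\log\mathcal L$ along $w_i$ are at most $A$ in modulus for $|s|\le1$. The two properties give $\mathbb P(\bigcup_i\Omega_i)\ge1-C\varrho$.

On $\{g^*=k,g=l\}$, the conditional excess loss is $u\le|\Xi|$. For dyadic $t\in[\varrho,1]$, let
$$E_t=\{g^*=k,\ t<u\le2t,\ |\Xi|>t\}.$$
The values $t>1/(4K)$ contribute $O(\varrho)$, by Markov's inequality. For smaller $t$, we have $|\Lambda|\le4Kt$ on $E_t$.

Condition on $\tilde W$ and on the part of $X$ orthogonal to $w_i$. Partition the remaining line into intervals of length $A^{-3}$. On any interval that meets $E_t\cap\Omega_i$:

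* the conditional density varies by a bounded factor;
* $|\Lambda'|\ge1/(2A)$, so $E_t$ occupies length at most $CAt$;
* $\Xi$ is within $\varrho t$ of a polynomial of degree less than $m$ whose maximum modulus exceeds $t$.

By Markov's inequality for derivatives of polynomials, $|\Xi|\ge c_mt$ on a fraction $c_m$ of such an interval. Summing over intervals and integrating,
$$
\mathbb P(E_t\cap\Omega_i)\le CA^4t\,\mathbb P(|\Xi|\ge c_mt)\le CA^4\varrho/t.
$$
Multiply by $2t$ and sum over $t,i,k,l$. This gives $\mathcal E(g)\le CA^4\varrho\log(1/\varrho)$, which proves (23). ∎

### A.5 Proof of Theorem 2.8

We may assume $M\ge4$. Condition on the estimators and work under $\gamma$. Fix $k\ne l$, let $\Lambda=S_k-S_l$, and let $\hat\Lambda$ be the corresponding plug-in score difference.

**Step 1. Conditional densities.** We claim that, given the path up to time $1-\tau$, the variable $\Lambda$ has density at most $C\tau^{-1/2}$. Malliavin calculus is also used to obtain margin bounds by Ella-Mintsa (2026).

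By Brownian scaling, the remaining part of $\Lambda$, divided by $\sqrt\tau$, is a functional $F$ of the type in Lemma A.1, with
$$h(y)=(b_k-b_l)(X_{1-\tau}+\sqrt\tau\,y).$$
Its derivative bounds and the lower bound on $|h|$ are uniform. The argument for (24) shows that $\|DF\|_H^{-1}$ has bounded moments of all orders. The density of $F$ is bounded by the $L^1$ norm of the divergence of $DF/\|DF\|_H^2$ (Nualart, 2006, Proposition 2.1.1). This norm is uniformly bounded by (5) and Meyer's inequality, which proves the claim.

**Step 2. Errors on time blocks.** Let $f=\sum_k|\hat b_k-b_k|^2$ and
$$\varrho=\Delta+\frac1M\sum_{m<M}E(f\mathbf 1_{\mathcal K})(X_{t_m}).$$
The Gaussian density and periodicity give $\int_{\mathcal K}f\le C\varrho$ and
$$Ef(X_t)\le E(f\mathbf 1_{\mathcal K})(X_t)+C\int_{\mathcal K}f\qquad(t\le1).$$
In particular, $Ef(X_t)\le C\varrho$ for $t\ge1/4$.

Write $\hat\Lambda-\Lambda=\sum_{i\ge0}\Xi_i$, where $\Xi_i$ collects the integrals over $[1-2^{-i},1-2^{-i-1}]$. The estimators are bounded and the drifts are Lipschitz. Itô's isometry therefore gives
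$$E\,\Xi_i^2\le C2^{-i}\varrho.$$

**Step 3. Conclusion.** If $|\Lambda|\le|\hat\Lambda-\Lambda|$, then $|\Lambda|\le2(i+1)^2|\Xi_i|$ for some $i$. The variable $\Xi_i$ is known at time $1-2^{-i-1}$. By Step 1,
$$
E\big[|\Lambda|\mathbf 1_{\{|\Lambda|\le|\hat\Lambda-\Lambda|\}}\big]\le C\sum_{i\ge0}(i+1)^42^{i/2}E\,\Xi_i^2\le C\varrho .
$$
On $\{g^*=k,\hat g_{\rm plug}=l\}$, we have $0\le\pi_k^*-\pi_l^*\le|\Lambda|\le|\hat\Lambda-\Lambda|$. Hence the conditional excess loss has $\gamma$-mean at most $C\varrho$.

This loss and $f$ are bounded, and $e^{\pm F_k}$ has all moments. We apply Hölder's inequality twice, as in Zhao, Fan and Liu (2026, Lemma A.2), and obtain
$$
\mathcal E(\hat g_{\rm plug})\le C\varrho^{1-\varepsilon},\qquad
\mathbb E\varrho\le C\big(\Delta+\max_k\mathsf e_k\big)^{1-\varepsilon}.
$$
Jensen's inequality and a change of $\varepsilon$ complete the proof. ∎
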